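\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Merging variables: how many local extrema survive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local extrema under random merging}
\institute{}
\maketitle

\begin{abstract}
Hill climbing with merged variables splits $n$ Boolean variables at random into $r$ blocks of size $l$ and searches each block exhaustively. A point that withstands $K$ such splittings is called a strong local extremum. We ask how many strict extrema of this kind a pseudo-Boolean function can have on average. For a splitting known in advance the worst case is $2^{n-l}$. We prove that one random splitting lowers it by a factor of order $r$: every function is left with at most ten times as many local maxima as a random function has. When $l$ and $r$ grow, ten can be replaced by $1+o(1)$. For fixed $l$ we find the order of the worst case for all $K$. For $n^{t-1}\ll K\ll n^t$ and $4\le 2t+2\le l$ it is asymptotic to $2^n/\bigl(Kr\sum_{k\ge 2t+2}\binom lk\bigr)$. For blocks of size two and three we find the asymptotics for every fixed $K$. The extremal functions come from error-correcting codes.
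\end{abstract}

\section{Basic notions and methods}

We regard the points of $\{0,1\}^n$ as assignments of the Boolean variables $X=\{x_1,\ldots,x_n\}$ and consider the maximization of a function $f:\{0,1\}^n\to\mathbb R$. For $A\subseteq X$, the point $\alpha\oplus A$ is obtained from $\alpha$ by flipping the variables of $A$. Subsets of $X$ are identified with their characteristic vectors. Two points are \emph{adjacent} if they differ in one variable. We write $z_+=\max\{z,0\}$, and $a\ll b$ means $a/b\to0$.

The Merging Variables Principle of Semenov \cite{Semenov} replaces groups of Boolean variables by single variables with larger domains. Throughout the paper $n=rl$, where $r,l\ge2$. A \emph{uniform merging mapping} $\mu$ is given by an ordered partition of $X$ into \emph{blocks} $X_1,\ldots,X_r$ of size $l$. Changing at most one merged variable leads from $\alpha$ to a point of the neighborhood
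$$
\tilde\aleph(\alpha)=\{\alpha\oplus A:\ A\subseteq X_j\text{ for some }j\},\qquad |\tilde\aleph(\alpha)|=1+r(2^l-1).
$$
By a \emph{random mapping} we mean one chosen equiprobably among all uniform merging mappings.

The Merging Variable Hill Climbing algorithm (MVHC) draws a mapping, climbs to a local maximum with respect to $\tilde\aleph$, and repeats. A point that remains a local maximum for $K$ mappings, with $K$ large enough, is called in \cite{Semenov} a \emph{strong local extremum}. At such a point the method gives up, stores the point in a tabu list and restarts elsewhere. Merging is meant to destroy local extrema, so it is natural to ask how many of them it can fail to destroy.

\begin{definition}
A set $B\subseteq X$ \emph{beats} $\alpha$ if $f(\alpha\oplus A)\ge f(\alpha)$ for some nonempty $A\subseteq B$. The point $\alpha$ \emph{survives} $\mu$ if no block of $\mu$ beats it. For independent random mappings $\mu_1,\ldots,\mu_K$ put
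$$
\Lambda(n,l,K)=\max_f\ E\,\bigl|\{\alpha:\ \alpha\text{ survives each of }\mu_1,\ldots,\mu_K\}\bigr|.
$$
\end{definition}

Thus we count strict local maxima, and $f$ is chosen before the mappings. Breaking ties does not destroy a strict maximum, so the maximum may be taken over injective functions.

\begin{example}
Without merging, the indicator of the points of even weight has $2^{n-1}$ strict local maxima. A \emph{random function}, whose values are independent and uniform on $(0,1)$, has only $2^n/(n+1)$ on average \cite{KL}. So for ordinary hill climbing the worst function is far from the random one.
\end{example}

We show that one random mapping closes this gap up to an absolute constant (Theorem~\ref{t:ten}), and asymptotically when $l$ and $r$ grow (Corollary~\ref{c:random}). The main result describes what repeated merging achieves. Put
$$
W_t(l)=\sum_{k=2t+2}^{l}\binom lk .
$$
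For fixed integers $t\ge1$ and $l\ge 2t+2$ we prove that
\begin{equation}\label{e:stair}
\Lambda(n,l,K)\sim\frac{2^n}{Kr\,W_t(l)}\qquad\text{if }\ n^{t-1}\ll K\ll n^t .
\end{equation}
In other words, against the worst function only the moves that flip at least $2t+2$ variables are of use, and two more move sizes are lost whenever $K$ passes a power of $n$. Blocks of size two and three behave differently and are treated in Theorem~\ref{t:small}.

\section{Fixed and random merging mappings}

We begin with mappings that are known before the function is chosen.

\begin{lemma}\label{l:fixed}
At most $2^{n-l}$ points survive a given uniform merging mapping. For any $K$ such mappings there is a function with at least $2^{n-l}/K$ points that survive all of them.
\end{lemma}
\begin{proof}
Each of the $2^{n-l}$ subcubes with free variables $X_1$ contains at most one survivor. For the second claim choose $d$ with $K2^{l-1}<2^d\le K2^l$. Assign vectors of $\mathbb F_2^d$ to the variables one at a time, keeping the vectors within every block linearly independent. At each step at most $K2^{l-1}$ vectors are forbidden, so this is possible. The subsets of $X$ whose vectors sum to zero form a linear code of size at least $2^{n-d}$, and no nonzero codeword lies inside a block. Let $f$ be the indicator of this code. \qed
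\end{proof}

Against random mappings we use codes that only rarely have a word inside a block.

\begin{lemma}\label{l:code}
Let $\mathcal C\subseteq\{0,1\}^n$ be a linear code drawn from some distribution, with $|\mathcal C|\ge 2^n/N$ always. Suppose that $\sum_{\emptyset\ne A\subseteq B}\Pr\{A\in\mathcal C\}\le w/N$ for every $l$-set $B\subseteq X$. Then $\Lambda(n,l,K)\ge 2^n/(N+Krw)$.
\end{lemma}
\begin{proof}
Draw $\mathcal C$ independently of the mappings. Let $f$ have independent uniform values from $(0,1)$ on $\mathcal C$ and the value $-1$ elsewhere. Let $D$ be the number of nonzero codewords contained in at least one of the $Kr$ blocks. Then $ED\le Krw/N$. Given the code and the mappings, each codeword survives with probability $1/(1+D)$. By Jensen's inequality the expected number of survivors is at least $(2^n/N)/(1+Krw/N)$. Some $f$ attains at least this average. \qed
\end{proof}

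The choice $\mathcal C=\{0,1\}^n$ corresponds to a random function and gives
\begin{equation}\label{e:random}
\Lambda(n,l,K)\ge\frac{2^n}{1+Kr(2^l-1)} .
\end{equation}
For $K=1$ the right side is exactly the mean number of survivors of a random function.

For upper bounds we must estimate the probability that no block beats a given point. Let $V$ be a set of size $m=rh$, and let $Z=(Z_1,\ldots,Z_r)$ be a uniformly random ordered partition of $V$ into $h$-sets. Let $\mathcal B_j$ be a family containing a fraction $p_j$ of all $h$-subsets of $V$. Put
$$
p=\frac1r\sum_{j=1}^r p_j,\qquad s=\Pr\{Z_j\notin\mathcal B_j\text{ for all }j\}.
$$
The first estimate is a case of the Brascamp--Lieb inequalities on the symmetric group \cite{CLL,BCLM}. We include the short semigroup argument.

\begin{lemma}\label{l:BL}
$s\le(1-p)^{r/2}$.
\end{lemma}
\begin{proof}
Let $\mathcal LF(Z)=\sum_\pi\bigl(F(\pi Z)-F(Z)\bigr)$, where $\pi$ runs over the transpositions of $V$. Take positive functions $g_j(Z_j)$ and put $F_j=e^{\theta\mathcal L}g_j$ and $H=\prod_j\sqrt{F_j}$ for $\theta\ge0$. Each $F_j$ depends only on $Z_j$, and a transposition changes at most two parts. Hence the inequality $(a+b)/2\ge\sqrt{ab}$ gives
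$$
\partial_\theta H=H\sum_\pi\frac12\sum_j\left(\frac{F_j(\pi Z)}{F_j(Z)}-1\right)\ge H\sum_\pi\left(\frac{H(\pi Z)}{H(Z)}-1\right)=\mathcal LH .
$$
Since $E\mathcal LH=0$, the mean of $H$ is nondecreasing in $\theta$. Letting $\theta\to\infty$ we get $E\prod_j\sqrt{g_j}\le\prod_j\sqrt{Eg_j}$. By continuity this also holds for indicators. Therefore $s\le\prod_j(1-p_j)^{1/2}\le(1-p)^{r/2}$. \qed
\end{proof}

For sharp constants we have to recover the factor $2$ lost in the exponent. We use a one-sided form of the coupling method of Poisson approximation \cite{BHJ}.

\begin{lemma}\label{l:coupling}
Let $\xi$ be the number of events $\mathcal E_i$ from a finite family that occur, and let $\lambda=E\xi$. For each $i$ let $\xi_i$ be coupled with $\xi$ and distributed as $\xi$ conditioned on $\mathcal E_i$. Then
$$
\Pr\{\xi=0\}\le e^{-\lambda}+\varepsilon,\qquad\text{where }\ \varepsilon=\sum_i\Pr\{\mathcal E_i\}\Pr\{\xi_i>\xi+1\}.
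$$
\end{lemma}
\begin{proof}
Put $G(z)=Ez^\xi$ for $0\le z\le1$. Then $G'(z)=\sum_i\Pr\{\mathcal E_i\}Ez^{\xi_i-1}\ge\lambda G(z)-\varepsilon$. So $(e^{-\lambda z}G(z))'\ge-\varepsilon$, and it remains to integrate over $[0,1]$. \qed
\end{proof}

\begin{lemma}\label{l:poisson}
If $r$ is large enough in terms of $h$, then $s\le e^{-rp}+2hrp^2$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:coupling} to the events $\{Z_j=B\}$ with $B\in\mathcal B_j$, so that $\lambda=rp$. Fix such an event. Exchange the elements of $Z_j\setminus B$ with those of $B\setminus Z_j$, by a rule that depends only on $Z_j$ and $B$, and call the resulting partition $Z'$. Given $Z_j$, it is uniform among the partitions with $Z'_j=B$. In particular, $Z'$ is independent of $Z_j$.

For $i\ne j$ we have $Z'_i=Z_i$ unless $Z'_i$ meets $Z_j$. Given $Z'$, the latter has probability at most $h^2/m=h/r$. Also
$\Pr\{Z'_i\in\mathcal B_i\}\le p_i\binom mh/\binom{m-h}h\le2p_i$
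for large $r$. So the count grows by more than one with probability at most $2hp$, and $\varepsilon\le 2hp\lambda$. \qed
\end{proof}

\section{Comparing an arbitrary function with a random one}

A point is likely to survive only if few sets beat it. We show that there cannot be many such points, because they would often share a subcube and beat one another. The following form of the Tomi\'c--Weyl majorization inequality \cite{MOA} turns this into a bound. For a nondecreasing function $\varphi$ we always write $\Phi(u)=\int_0^u\varphi$.

\begin{lemma}\label{l:major}
Let $\Omega$ be a finite set, $J$ an interval and $w>0$. Let $p:\Omega\to J$, and let $\varphi:[0,\infty)\to J$ be nondecreasing. Suppose that $w\sum_{\alpha\in S}p(\alpha)\ge\Phi(w|S|)$ for all $S\subseteq\Omega$. Then every differentiable convex nonincreasing $\psi:J\to[0,\infty)$ satisfies
$$
w\sum_{\alpha\in\Omega}\psi(p(\alpha))\le\int_0^\infty\psi(\varphi(u))\,du .
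$$
\end{lemma}
\begin{proof}
Let $p^*$ be the step function on $[0,w|\Omega|)$ that lists the values of $p$ in nondecreasing order, with steps of length $w$. By assumption $\int_0^{kw}(p^*-\varphi)\ge0$ for $k=1,\ldots,|\Omega|$. By convexity $\psi(\varphi)-\psi(p^*)\ge-\psi'(p^*)(p^*-\varphi)$. The function $-\psi'(p^*)$ is a nonnegative combination of the indicators of the intervals $[0,kw)$. So the right side has a nonnegative integral. \qed
\end{proof}

\begin{definition}
Let $Q$ be a uniformly random $h$-dimensional subcube of $\{0,1\}^m$. The \emph{excess} of a set $T\subseteq\{0,1\}^m$ is $\Delta_h(T)=E(|T\cap Q|-1)_+$. A nondecreasing function $\varphi:[0,\infty)\to[0,1]$ is \emph{$(m,h)$-admissible} if $\Delta_h(T)\ge\Phi(2^{h-m}|T|)$ for all $T$.
\end{definition}

To obtain bounds that are uniform in $l$, we use the randomness of only $h\le l$ variables in each block. Generate a random mapping in two stages. First choose disjoint sets $U_1,\ldots,U_r$ of size $l-h$. Then partition the remaining set $V$, of size $m=rh$, into $Z_1,\ldots,Z_r$, and put $X_j=U_j\cup Z_j$. Given $U=(U_1,\ldots,U_r)$ and a point $\alpha$, let $\mathcal B_j$ consist of the $h$-sets $B\subseteq V$ such that $U_j\cup B$ beats $\alpha$. Denote the quantities of Section~2 by $p_j(\alpha)$, $p(\alpha)$ and $s(\alpha)$. Thus $s(\alpha)$ is the probability that $\alpha$ survives, given $U$.

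\begin{lemma}\label{l:reduction}
Let $\varphi$ be $(rh,h)$-admissible, and let $\psi$ be as in Lemma~\ref{l:major} with $J=[0,1]$. If $s(\alpha)^K\le\psi(p(\alpha))$ for all $f$, $U$ and $\alpha$, then
$$
\Lambda(n,l,K)\le2^{n-l}\int_0^\infty\psi(\varphi(u))\,du .
$$
\end{lemma}
\begin{proof}
Fix $f$, $U$, $j$ and $S\subseteq\{0,1\}^n$, and put $u=2^{l-n}|S|$. Choose a random $h$-set $B\subseteq V$ and then a random subcube $Q$ with free variables $U_j\cup B$. The set $U_j\cup B$ beats all points of $Q$ except at most one. Hence
$$
2^{l-n}\sum_{\alpha\in S}p_j(\alpha)\ge E(|S\cap Q|-1)_+=u-\Pr\{S\cap Q\ne\emptyset\}.
$$
For an assignment $\gamma$ of the variables outside $U_j\cup V$, let $T_\gamma$ be the set of restrictions to $V$ of the points of $S$ that agree with $\gamma$. Put $u_\gamma=2^{h-m}|T_\gamma|$. The mean of $u_\gamma$ over $\gamma$ is at most $u$. The function $z-\Phi(z)$ is concave and nondecreasing, so
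$$
\Pr\{S\cap Q\ne\emptyset\}=E_\gamma\bigl[u_\gamma-\Delta_h(T_\gamma)\bigr]\le E_\gamma\bigl[u_\gamma-\Phi(u_\gamma)\bigr]\le u-\Phi(u).
$$
Averaging over $j$ gives the hypothesis of Lemma~\ref{l:major} with $w=2^{l-n}$. Thus $\sum_\alpha s(\alpha)^K$ obeys the stated bound for every $U$. Finally, $\alpha$ survives $K$ independent mappings with probability $(E_Us(\alpha))^K\le E_U[s(\alpha)^K]$. \qed
\end{proof}

For $T\subseteq\{0,1\}^m$ let $a_k(T)$ be the probability that two random points at Hamming distance $k$ both belong to $T$. In particular, $a_0(T)$ is the density $\rho=2^{-m}|T|$. If $d(\beta)$ denotes the number of points of $T$ adjacent to a random point $\beta$, then
\begin{equation}\label{e:a2}
E\,d(\beta)=m\rho,\qquad E\bigl[d(\beta)(d(\beta)-1)\bigr]=m(m-1)\,a_2(T).
\end{equation}

\begin{theorem}\label{t:ten}
For all $r,l\ge2$ and $K\ge1$,
$$
\Lambda(n,l,K)\le2^{n-l}\left(\frac2r+\frac8{Kr+2}\right).
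$$
In particular,
$$
\frac{2^n}{1+r(2^l-1)}\le\Lambda(n,l,1)\le\frac{10\cdot2^n}{1+r(2^l-1)} .
$$
\end{theorem}
\begin{proof}
Take $h=2$ and $m=2r$. For a square $Q$, the number $(|T\cap Q|-1)_+$ is at least the number of diagonals of $Q$ with both ends in $T$. By \eqref{e:a2} and Jensen's inequality,
$$
\Delta_2(T)\ge2a_2(T)\ge2\rho\,(\rho-1/m)_+\ge 2(\rho-1/m)_+^2 .
$$
So $\varphi(u)=\min\{1,(u/4-1/m)_+\}$ is $(m,2)$-admissible. By Lemma~\ref{l:BL} we may take $\psi(p)=(1-p)^{Kr/2}$. The integral in Lemma~\ref{l:reduction} equals $4/m+4/(Kr/2+1)$, which is the first claim. The second follows from it and from \eqref{e:random}. \qed
\end{proof}

By Lemma~\ref{l:fixed}, a fixed list needs at least $r/10$ mappings to match the guarantee of a single random mapping.

\section{Strong local extrema under repeated merging}

To prove \eqref{e:stair} we need the excess of a sparse set with the right constant. A spectral argument counts the pairs of points in a random subcube. Pairs alone are not enough, since a subcube with $k$ points contains $\binom k2$ pairs but adds only $k-1$ to the excess. We show that after the deletion of a few points almost every distant pair is alone in its subcube.

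\begin{lemma}\label{l:excess}
Fix $t\ge1$ and $h\ge2t+2$. For every sequence of sets $T\subseteq\{0,1\}^m$ whose densities satisfy $\rho\to0$ and $\rho m^{t+1}\to\infty$,
$$
\Delta_h(T)\ge(1-o(1))\,2^{h-1}W_t(h)\,\rho^2 .
$$
\end{lemma}
\begin{proof}
Note that $m\to\infty$. It suffices to consider sequences with $\Delta_h(T)=O(\rho^2)$. Then
\begin{equation}\label{e:ak}
a_k(T)\le\Delta_h(T)=O(\rho^2)\qquad(1\le k\le h).
\end{equation}

\emph{Step 1: deleting points.} Put $\eta=\max\{\rho,1/m\}^{1/6}$, so that $\eta\to0$ and $\eta m\to\infty$. Call a point of $\{0,1\}^m$ \emph{heavy} if it is adjacent to at least $\eta m$ points of $T$. By \eqref{e:a2} and \eqref{e:ak}, the heavy points have density $\theta=O(\rho^2/\eta^2)$. Delete from $T$ every point adjacent to at least $\eta^3m$ heavy points. The deleted points have density at most $\theta/\eta^3=O(\rho^2/\eta^5)=o(\rho)$. The remaining set $T'$ has density $\rho'=(1-o(1))\rho$.

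\emph{Step 2: triples.} Write the random subcube $Q$ as the image of the map
$$
\iota(v)=\alpha\oplus\{c_i:\ v_i=1\},\qquad v\in\{0,1\}^h,
$$
where $\alpha$ is a random point and $c_1,\ldots,c_h$ are distinct random coordinates. For each $v$ the point $\iota(v)$ is uniform and independent of $(c_1,\ldots,c_h)$. We claim that if $v,v',v''$ are distinct and $v,v'$ are at distance at least $3$, then
\begin{equation}\label{e:triple}
\Pr\{\iota(v),\iota(v'),\iota(v'')\in T'\}=O(\eta\rho^2).
\end{equation}
Wherever $v$ and $v'$ differ, $v''$ agrees with exactly one of them. So, after exchanging $v$ and $v'$ if necessary, there are two positions $i,j$ in which $v$ differs from both $v'$ and $v''$. Put $\beta_i=\iota(v)\oplus\{c_i\}$ and $\beta_j=\iota(v)\oplus\{c_j\}$.

Consider first the outcomes in which $\beta_i$ is not heavy. Condition on $\iota(v')$ and on all $c_k$ with $k\ne i$. This determines $\iota(v'')$ and $\beta_i$, while $c_i$ remains uniform over $m-h+1$ coordinates. If $\beta_i$ is not heavy, then $\iota(v)=\beta_i\oplus\{c_i\}$ lies in $T$ with conditional probability $O(\eta)$. By \eqref{e:ak} for the pair $v',v''$, these outcomes contribute $O(\eta\rho^2)$ to \eqref{e:triple}. The same holds for the outcomes in which $\beta_j$ is not heavy.

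In the remaining outcomes $\iota(v)\in T'$ and both $\beta_i$ and $\beta_j$ are heavy. The point $\beta_i$ is heavy with probability $\theta$. Given $c_i$ and a value of $\iota(v)$ in $T'$, the point $\beta_j$ is heavy with probability at most $\eta^3m/(m-1)$. The contribution is $O(\theta\eta^3)=O(\eta\rho^2)$, and \eqref{e:triple} follows.

Now sum, over the pairs $\{v,v'\}$ at distance at least $2t+2$, the probabilities of the disjoint events $T'\cap Q=\{\iota(v),\iota(v')\}$. By \eqref{e:triple},
\begin{equation}\label{e:pairs}
\Delta_h(T)\ge\Pr\{|T'\cap Q|=2\}\ge2^{h-1}\sum_{k=2t+2}^h\binom hk a_k(T')-o(\rho^2).
\end{equation}

\emph{Step 3: pairs.} Let $g$ be the indicator of $T'$, and let $P$ be the transition operator of the simple random walk on $\{0,1\}^m$. Inner products are taken with respect to the uniform distribution. A walk of $k\le h$ steps ends at distance $k-2j$ from its start with probability $O(m^{-j})$, since $j$ of its steps must lead back towards the start. Given the distance, the endpoint is uniform on the sphere. So for $2t+2\le k\le h$, by \eqref{e:ak},
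$$
\langle g,P^kg\rangle\le a_k(T')+O(\rho^2/m)+O(\rho m^{-t-1})=a_k(T')+o(\rho^2).
$$
Here the term $O(\rho m^{-t-1})$ accounts for the closed walks. Put $R(z)=\sum_{k=2t+2}^h\binom hkz^k$. This is a Taylor remainder of $(1+z)^h$, so
$$
R(z)=\binom h{2t+2}(1+\zeta)^{h-2t-2}z^{2t+2}
$$
for some $\zeta$ between $0$ and $z$. Hence $R\ge0$ on $[-1,1]$, which contains the spectrum of the self-adjoint operator $P$. Keeping only the constant component of $g$, we obtain $\langle g,R(P)g\rangle\ge R(1)\rho'^2=W_t(h)\rho'^2$. Together with \eqref{e:pairs} this proves the lemma. \qed
\end{proof}

\begin{theorem}\label{t:upper}
Fix $t\ge1$, $h\ge2t+2$ and $\varepsilon>0$. There are $C$ and $r_0$ such that for all $r\ge r_0$, $l\ge h$ and $K\ge1$,
$$
\Lambda(n,l,K)\le2^{n-l}\left(\frac{(1+\varepsilon)2^h}{Kr\,W_t(h)}+\frac C{r^{t+1}}\right).
$$
\end{theorem}
\begin{proof}
Take $\delta\in(0,1/2)$, and put $m=rh$ and $w=(1-\delta)2^{-h}W_t(h)$. For $T\subseteq\{0,1\}^m$ write $u=2^{h-m}|T|$. By Lemma~\ref{l:excess} there are constants $C_0$ and $u_1\in(0,1)$ such that, with $u_0=C_0m^{-t-1}$,
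$$
\Delta_h(T)\ge wu^2/2\qquad\text{whenever }u_0\le u\le u_1 .
$$
If $u>u_1$ and $m$ is large, we pass to a subset of $T$ whose parameter lies in $[u_1/2,u_1]$ and get $\Delta_h(T)\ge wu_1^2/8$. Put $\kappa=2^{-h}wu_1^2/8$. Since $u\le 2^h$ for every $T$, the function
$$
\varphi(u)=\min\{\kappa,\ w(u-u_0)_+\}\quad(u\le2^h),\qquad\varphi(u)=1\quad(u>2^h)
$$
is $(m,h)$-admissible.

Next put $L=4\ln(1/\delta)$. If $rp\le L$ and $r$ is large, Lemma~\ref{l:poisson} gives
$$
s\le e^{-rp}(1+2hLe^Lp)\le e^{-(r-2hLe^L)p}\le(1-p)^{(1-\delta)r},
$$
where we used $1-p\ge e^{-p/(1-p)}$ and $p\le L/r$. If $rp>L$, Lemma~\ref{l:BL} gives $s^K\le\delta(1-p)^{Kr/4}$. So Lemma~\ref{l:reduction} applies with
$$
\psi(p)=(1-p)^{(1-\delta)Kr}+\delta(1-p)^{Kr/4}.
$$
As $\psi(0)\le2$ and $\psi(1)=0$, the integral in that lemma is at most
$$
2u_0+\frac1w\int_0^1\psi+2^h\psi(\kappa)\le2u_0+\frac{(1-\delta)^{-1}+4\delta}{wKr}+2^{h+1}e^{-\kappa Kr/4}.
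$$
The last term is $o(1/(Kr))$ as $r\to\infty$, uniformly in $K$. It remains to choose $\delta$ small and then $r_0$ large. \qed
\end{proof}

For a matching lower bound we need a code of density $\Omega(n^{-t})$ that has no words of weight $1,\ldots,2t+1$ and no surplus of words of weight $2t+2,\ldots,l$. A BCH code removes the weights up to $2t$. A parity check would remove the weight $2t+1$, but it would also remove all other odd weights and double the relative frequency of the even ones. We replace it by a bounded number of checks taken from the pseudorandom graphs without short odd cycles of Alon \cite{Alon} and Alon and Kahale \cite{AK}.

Let $q$ be a power of two and $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ the trace. For $y\in\mathbb F_q$ put $v_j(y)=(y,y^3,\ldots,y^{2j-1})$. We use two classical facts.
\begin{itemize}
\item[(a)] The BCH bound \cite{MS}: the sum of $v_j(y)$ over a nonempty set of at most $2j$ nonzero elements $y$ is nonzero.
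\item[(b)] The Weil bound \cite[Theorem~5.38]{LN}: if $g\in\mathbb F_q[y]$ has odd degree $d$, then $\bigl|\sum_{y\in\mathbb F_q}(-1)^{\mathrm{Tr}\,g(y)}\bigr|\le(d-1)\sqrt q$.
\end{itemize}
For a nontrivial additive character $\chi$ of $\mathbb F_q^j$ we have $\chi(v_j(y))=(-1)^{\mathrm{Tr}\,g(y)}$ with $g$ of odd degree at most $2j-1$.

\begin{theorem}\label{t:lower}
Fix $l\ge2$, $t\ge1$ and $\varepsilon>0$. There is $C$ such that for all large $n$ and all $K\ge1$,
$$
\Lambda(n,l,K)\ge\frac{2^n}{(1+\varepsilon)Kr\,W_t(l)+Cn^t}.
$$
\end{theorem}
\begin{proof}
Let $q$ be the power of two with $n<q\le2n$, and let $q_0$ be a large power of two that does not depend on $n$. For $b\in\{0,1\}$ put $G_b=\{y\in\mathbb F_{q_0}:\mathrm{Tr}\,y^{4t+3}=b\}$. Assign to the variables $x\in X$ distinct random nonzero elements $\omega_x\in\mathbb F_q$. Assign to them also independent uniform elements $y_x\in G_0$ and $z_x\in G_1$. Let $\mathcal C$ consist of the sets $A\subseteq X$ with
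\begin{equation}\label{e:checks}
\sum_{x\in A}v_t(\omega_x)=0,\qquad\sum_{x\in A}\bigl(v_{2t+1}(y_x)+v_{2t+1}(z_x)\bigr)=0 .
\end{equation}
This is a linear code of size at least $2^n/N$, where $N=q^tq_0^{2t+1}=O(n^t)$.

By (a), the first equation excludes $1\le|A|\le2t$. Let $|A|=2t+1$. Some element of $G_1$ occurs an odd number of times among the $z_x$, $x\in A$. It is nonzero and differs from every $y_x$. After cancellations the second sum therefore runs over a nonempty set of at most $4t+2$ nonzero elements. By (a), $A\notin\mathcal C$.

Now let $|A|=k$ with $2t+2\le k\le l$. By orthogonality of characters and (b), the number of $k$-tuples in $\mathbb F_q$ that satisfy the first equation is at most
$$
q^{k-t}+(2t\sqrt q)^k=(1+o(1))q^{k-t}.
$$
There are $(1-o(1))q^k$ tuples of distinct nonzero elements. So the first equation holds with probability at most $(1+o(1))q^{-t}$.

The indicator of $G_b$ is $\frac12\bigl(1+(-1)^{b+\mathrm{Tr}\,y^{4t+3}}\bigr)$. By (b), $|G_b|=q_0/2+O(\sqrt{q_0})$, and the mean of $\chi(v_{2t+1}(y))$ over $G_b$ is $O(q_0^{-1/2})$ for every nontrivial $\chi$. The second sum in \eqref{e:checks} has $2k$ independent terms. So it vanishes with probability at most
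$$
q_0^{-(2t+1)}+O(q_0^{-k})=\bigl(1+O(1/q_0)\bigr)q_0^{-(2t+1)},
$$
with constants that depend only on $l$ and $t$.

The two equations are independent. Thus $\Pr\{A\in\mathcal C\}\le(1+\varepsilon)/N$ if $q_0$ and $n$ are large. Apply Lemma~\ref{l:code} with $w=(1+\varepsilon)W_t(l)$. \qed
\end{proof}

\begin{corollary}\label{c:stair}
Formula \eqref{e:stair} holds. Moreover, for every fixed $l\ge2$ and uniformly in $K\ge1$,
$$
\Lambda(n,l,K)=\Theta\left(\frac{2^n}{\min\{Kn,\ n^{\lfloor l/2\rfloor}\}}\right).
$$
\end{corollary}
\begin{proof}
For \eqref{e:stair} combine Theorem~\ref{t:lower} with Theorem~\ref{t:upper} for $h=l$. In the second claim the lower bound follows from \eqref{e:random} and from Theorem~\ref{t:lower} with $t=\lfloor l/2\rfloor$, for which $W_t(l)=0$. The upper bound follows from Theorem~\ref{t:ten} if $l\le3$. If $l\ge4$, it follows from Theorem~\ref{t:upper} with $h=l$ and $t=\lfloor l/2\rfloor-1$. \qed
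\end{proof}

Table~\ref{tab} lists the constants for the block sizes used in the experiments of \cite{Semenov}. Note that at least $\binom{n-1}{l-1}$ mappings are needed to cover the Hamming ball of radius $l$. Yet about $n^{\lfloor l/2\rfloor-1}$ random mappings already bring the worst case down to the order it has for the whole ball.

\begin{table}[ht]
\centering
\caption{The number $2^l-1$ of moves in a block and the constants $W_t(l)$ of \eqref{e:stair}. A dash means that $\Lambda$ has reached its final order $2^n/n^{\lfloor l/2\rfloor}$}
\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$l$ & $2^l-1$ & $t=1$ & $t=2$ & $t=3$ & $t=4$ & $t=5$\\ \hline
4 & 15 & 1 & -- & -- & -- & --\\ \hline
8 & 255 & 163 & 37 & 1 & -- & --\\ \hline
12 & 4095 & 3797 & 2510 & 794 & 79 & 1\\ \hline
\end{tabular}
\end{table}

\begin{corollary}\label{c:random}
Let $l\to\infty$ and $r\to\infty$ in any manner, and let $1\le K\le r^c$ for a constant $c$. Then $\Lambda(n,l,K)\sim2^{n-l}/(Kr)$, and random functions are asymptotically extremal.
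\end{corollary}
\begin{proof}
The lower bound is \eqref{e:random}. For the upper bound apply Theorem~\ref{t:upper} with an integer $t>c$ and a large fixed $h$, and note that $W_t(h)/2^h\to1$ as $h\to\infty$. \qed
\end{proof}

\section{Merging variables in pairs and triples}

For $l\in\{2,3\}$ formula \eqref{e:stair} does not apply. In these cases we find the asymptotics for every fixed $K$. We need a version of Lemma~\ref{l:poisson} that counts pairs inside blocks as well as whole blocks.

\begin{lemma}\label{l:mixed}
Fix $l\in\{2,3\}$ and $L>0$. Let $\mathcal H$ be a family of subsets of $X$ with sizes between $2$ and $l$, none of which contains another. Let $\xi$ be the number of its members that lie inside blocks of a random mapping. If $\lambda=E\xi\le L$, then $\Pr\{\xi=0\}\le e^{-\lambda}+O(n^{-1/3})$, uniformly in $\mathcal H$.
\end{lemma}
\begin{proof}
For $l=2$ this follows from Lemma~\ref{l:poisson}. For $l=3$ apply Lemma~\ref{l:coupling} with one event for each member of $\mathcal H$. Conditioned on any triple being a block, the mean of $\xi$ is at most $3+2\lambda$ for large $n$. Hence it is $O(1)$ conditioned on any of our events.

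For a member $B$ of size three, use the coupling of Lemma~\ref{l:poisson} with $j=1$. No other member lies inside $B$. Any other changed block meets a random triple that is independent of the new partition. So the count grows by more than one with probability $O(1/n)$.

The members of size two form a graph. A pair lies inside a block with probability $2/(n-1)$, so this graph has $O(n)$ edges. Consider an edge $\{a,b\}$ with $\deg b\le\deg a$. Choose $c$ at random from the two other variables in the block of $a$, and exchange $b$ with $c$. The variable $c$ is uniform on $X\setminus\{a\}$. Given $c$, the new partition is uniform among those that put $a$ and $b$ together, so it is independent of $c$.

A member that lies inside a block only after the exchange contains $b$ or $c$. By independence, some member inside a new block contains $c$ with probability $O(1/n)$. Let $\{a,b,b'\}$ be the new block of $b$. It is not a member of $\mathcal H$, and $\{b,b'\}$ is a member with probability at most $\deg b/(n-2)$. So the count grows by more than one with probability $O(\deg b/n)$.

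There are $O(n^{1/3})$ vertices of degree above $n^{2/3}$, and they span $O(n^{2/3})$ edges. Hence the sum of $\min\{\deg a,\deg b\}$ over all edges is $O(n^{5/3})$. Therefore $\varepsilon=O(n^{-1/3})$ in Lemma~\ref{l:coupling}. \qed
\end{proof}

\begin{theorem}\label{t:small}
For every fixed $K\ge1$, as $n\to\infty$,
$$
\Lambda(n,2,K)\sim\frac1{1-e^{-K/2}}\cdot\frac{2^n}n,\qquad
\Lambda(n,3,K)\sim\frac{1+e^{-K/3}}{2(1-e^{-4K/3})}\cdot\frac{2^n}n .
$$
\end{theorem}
\begin{proof}
Put $(\sigma,\tau)=(1/2,0)$ for $l=2$ and $(\sigma,\tau)=(1,1/3)$ for $l=3$. For $\kappa>0$ define
$$
b_i=\sigma\lfloor i/2\rfloor+\tau\lceil i/2\rceil,\qquad
M(\kappa)=\sum_{i\ge0}e^{-\kappa b_i}=\frac{1+e^{-\kappa\tau}}{1-e^{-\kappa(\sigma+\tau)}} .
$$
We have to show that $\Lambda(n,l,K)\sim M(K)\,2^{n-1}/n$.

\emph{Upper bound.} Let $f$ be injective, and let $I$ be the set of points that are better than all adjacent points. Every survivor lies in $I$, and no two points of $I$ are adjacent. For $\alpha\in I$ let $\mathcal H$ consist of the sets $A$ with $2\le|A|\le l$ such that $\alpha\oplus A\in I$ and $f(\alpha\oplus A)>f(\alpha)$. No member of $\mathcal H$ contains another, since this would give two adjacent points of $I$. Let $\lambda(\alpha)$ be the mean from Lemma~\ref{l:mixed}. If $\mathcal H$ has $H_k$ members of size $k$, then
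$$
\lambda(\alpha)=\frac{(l-1)H_2}{n-1}+\frac{2H_3}{(n-1)(n-2)} .
$$
We first show that for every $\kappa>0$
\begin{equation}\label{e:local}
\sum_{\alpha\in I}e^{-\kappa\lambda(\alpha)}\le M(\kappa)\frac{2^{n-1}}{n-1}.
\end{equation}

Let $d_\alpha(\beta)$ be the number of points of $I$ that are adjacent to $\beta$ and better than $\alpha$. Choose a random path $\alpha,\beta,\gamma$ that flips two distinct variables. Then $E\,d_\alpha(\beta)=2H_2/n$, and for $l=3$ also $E\,d_\alpha(\gamma)=6H_3/(n(n-1))$. Hence $\lambda(\alpha)\ge E[\sigma d_\alpha(\beta)+\tau d_\alpha(\gamma)]$. By Jensen's inequality, the left side of \eqref{e:local} is at most
$$
\frac1{n(n-1)}\sum_{\alpha,\beta,\gamma}\exp\bigl(-\kappa(\sigma d_\alpha(\beta)+\tau d_\alpha(\gamma))\bigr),
$$
where the sum is over all such paths with $\alpha\in I$.

Group the paths by their second edge, taken without orientation. The paths of one group correspond to distinct points $\alpha\in I$, each adjacent to exactly one end of this edge. Take any $k$ of them, of which $k_1$ are adjacent to one end and $k_2$ to the other. Each pair adds $\sigma$ to the quantity $\sigma d_\alpha(\beta)+\tau d_\alpha(\gamma)$ of its worse point if the two points are adjacent to the same end, and $\tau$ otherwise. So these $k$ quantities sum to at least
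$$
\sigma\binom k2-(\sigma-\tau)k_1k_2\ge\sigma\binom k2-(\sigma-\tau)\left\lfloor\frac{k^2}4\right\rfloor=\sum_{i<k}b_i .
$$
By Lemma~\ref{l:major} with $w=1$ and $\varphi(u)=b_{\lfloor u\rfloor}$, each group contributes at most $M(\kappa)$. There are $n2^{n-1}$ edges, and \eqref{e:local} follows.

Let $s(\alpha)$ now be the probability that $\alpha$ survives a random mapping, and fix $L$. If $\lambda(\alpha)\le L$, then $s(\alpha)\le(1+o(1))e^{-\lambda(\alpha)}$ by Lemma~\ref{l:mixed}. In any case a block contains at most three members of $\mathcal H$. So the fraction $p$ of $l$-sets that beat $\alpha$ satisfies $rp\ge\lambda(\alpha)/3$, and $s(\alpha)\le e^{-\lambda(\alpha)/6}$ by Lemma~\ref{l:BL}. Thus, uniformly in $f$ and $\alpha\in I$,
$$
s(\alpha)^K\le(1+o(1))e^{-K\lambda(\alpha)}+e^{-L/12}e^{-\lambda(\alpha)/12}.
$$
Sum over $I$ using \eqref{e:local}, then let $n\to\infty$ and $L\to\infty$.

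\emph{Lower bound.} We build several almost perfect codes with no adjacent points between them, by adapting the construction of Kabatyanskii and Panchenko \cite{KP}. Fix $\varepsilon>0$ and a positive integer $L$. Put
$$
\nu=(1+\varepsilon)n,\quad g=\lfloor(\log_2\nu)^{1/3}\rfloor,\quad k=\lfloor(\log_2\nu)/g\rfloor,\quad y=\nu^{1/k}.
$$
Then $k\sim g^2$ and $2^g\le y\le2^{g+g/k}$. Let $q$ be the least prime with $q\ge y$. The prime number theorem with its classical error term gives $q\le y(1+O(\log^{-3}y))$. Hence $q\sim2^g$ and $q^k\sim\nu$, so $(2^g-1)q^{k-1}\ge n$ for large $n$.

Split $X$ into $q^{k-1}$ groups of at most $2^g-1$ variables, indexed by the vectors $v\in\mathbb F_q^k$ with first coordinate $1$. Within each group label the variables by distinct nonzero vectors of $\mathbb F_2^g$. Let $\phi_v(\alpha)$ be the sum of the labels of those variables of group $v$ that equal $1$ in $\alpha$. Regard it as an element of $\mathbb F_q$ through a fixed injection $\mathbb F_2^g\to\mathbb F_q$, and put $\Sigma(\alpha)=\sum_v\phi_v(\alpha)v$. Flipping one or two variables of group $v$ changes $\Sigma$ by a nonzero multiple of $v$. Flipping two variables of different groups also changes $\Sigma$, since the vectors $v$ are pairwise linearly independent.

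Let $v_0=(0,\ldots,0,1)$ and choose $w\in\mathbb F_q^k$ at random. For $0\le i<2L$ let $I_i$ consist of the points $\alpha$ whose weight has the parity of $i$ and for which $\Sigma(\alpha)=w+\lfloor i/2\rfloor v_0$. For large $n$ these sets are disjoint. Each has minimum distance at least $4$ and expected size $2^{n-1}/q^k$. No two points of their union are adjacent, since no $v$ is a multiple of $v_0$. Put $f=-i$ on $I_i$ and $f=-2L$ elsewhere.

Let $\alpha\in I_i$. Every other point within distance $3$ that is at least as good as $\alpha$ lies in some $I_j$ with $j<i$. There are $\lfloor i/2\rfloor$ such indices $j$ of the same parity as $i$. For each of them the pairs $A$ with $\alpha\oplus A\in I_j$ are disjoint, so there are at most $n/2$ of them. There are $\lceil i/2\rceil$ indices of the other parity. For each of them the triples $A$ with $\alpha\oplus A\in I_j$ pairwise share at most one variable, so there are at most $n(n-1)/6$ of them.

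Let $\mathcal B$ be the family of $l$-sets that beat $\alpha$, and let $\xi$ be the number of blocks in $\mathcal B$. By the last paragraph $\lambda=E\xi=|\mathcal B|/\binom{n-1}{l-1}\le b_i+o(1)$, and every variable lies in $O(n^{l-2})$ members of $\mathcal B$. So for fixed $j$ all but $O(n^{j(l-1)-1})$ ordered $j$-tuples of members are pairwise disjoint. A pairwise disjoint tuple consists of blocks with probability $(1+o(1))\binom{n-1}{l-1}^{-j}$. Hence the $j$-th factorial moment of $\xi$ is $\lambda^j+o(1)$. By the Bonferroni inequalities,
$$
\Pr\{\xi=0\}=e^{-\lambda}+o(1)\ge e^{-b_i}-o(1),
$$
uniformly in $\alpha$ and $w$. Therefore, for some $w$, the expected number of points that survive $K$ mappings is at least
$$
(1-o(1))\frac{2^{n-1}}{(1+\varepsilon)n}\sum_{i<2L}e^{-Kb_i}.
$$
Let $\varepsilon\to0$ and $L\to\infty$. \qed
\end{proof}

For $K=1$ the coefficients of $2^n/n$ are $2.541\ldots$ for pairs and $1.165\ldots$ for triples. For a random function they are $2/3$ and $3/7$.

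\section{Related Work (briefly)}

Merging mappings, MVHC and strong local extrema were introduced in \cite{Semenov} as a form of Variable Neighborhood Search \cite{MH}. That paper observes that merging can remove a local extremum, but does not estimate how many remain. We know of no earlier study of $\Lambda(n,l,K)$.

The two classical estimates that apply to it are the bound $2^{n-l}$, which is the analogue of Haldane's bound $2^{n-1}$ \cite{Haldane}, and the count for random functions \cite{KL}. They differ by a factor of order $r$ already for $K=1$. Other counts of local optima concern a fixed neighborhood together with a random function \cite{Hwang,Ghafari} or a restricted class of functions \cite{Spink}. Rana and Whitley \cite{RW} average over all encodings of the search space, which turns any injective function into a random one. Theorem~\ref{t:ten} and Corollary~\ref{c:random} show that, for an upper bound on the number of local maxima, a random partition of the variables is enough.

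The mean number of pairs of codewords in a random subcube is, up to normalization, a binomial moment of the distance distribution. Linear programming bounds for these moments are due to Ashikhmin and Barg \cite{AB}; see also Cohn and Zhao \cite{CZ}. Step~3 of Lemma~\ref{l:excess} is an asymptotic argument of that type. Steps 1 and 2 pass from pairs to the excess, and Theorem~\ref{t:lower} shows that the resulting constant is attained. Counting close pairs through the points near both of them, as in \eqref{e:a2}, is the usual way to prove supersaturation for codes \cite{BTW}. Lemmas~\ref{l:BL}, \ref{l:coupling} and~\ref{l:major} are known tools, and the codes of Lemma~\ref{l:fixed} come from Varshamov's greedy argument \cite{MS}.

\section{Conclusion}

We determined the order of the largest expected number of strict local maxima that survive one random merging, for all block sizes, and that survive any number of mergings, for fixed block size. We also found the leading constant in three cases: for fixed $l\ge4$ and $K$ between consecutive powers of $n$ below $n^{\lfloor l/2\rfloor-1}$, for $l\in\{2,3\}$ and fixed $K$, and for growing $l$ and $r$ with $K$ polynomial in $r$. These results count the points at which MVHC can be trapped. They do not bound its running time.

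For fixed $l\ge4$ the leading constant remains open when $K$ has the order of an integer power of $n$, and when $K\gg n^{\lfloor l/2\rfloor-1}$. In particular, for $K=1$ we only place $\Lambda$ asymptotically between $2^n/(r(2^l-1))$ and $2^n/(rW_1(l))$. As $K\to\infty$ with $n$ fixed, $\Lambda$ tends to the largest size of a binary code with minimum distance $l+1$, so a complete answer would include that classical problem.

\begin{thebibliography}{99}

\bibitem{Alon} Alon, N.: Explicit Ramsey graphs and orthonormal labelings. Electron. J. Combin. \textbf{1}, R12 (1994)

\bibitem{AK} Alon, N., Kahale, N.: Approximating the independence number via the $\vartheta$-function. Math. Program. \textbf{80}, 253--264 (1998)

\bibitem{AB} Ashikhmin, A., Barg, A.: Binomial moments of the distance distribution: bounds and applications. IEEE Trans. Inf. Theory \textbf{45}, 438--452 (1999)

\bibitem{BTW} Balogh, J., Treglown, A., Wagner, A.Z.: Applications of graph containers in the Boolean lattice. arXiv:1602.05870 (2016)

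\bibitem{BHJ} Barbour, A.D., Holst, L., Janson, S.: Poisson Approximation. Oxford University Press (1992)

\bibitem{BCLM} Barthe, F., Cordero-Erausquin, D., Ledoux, M., Maurey, B.: Correlation and Brascamp--Lieb inequalities for Markov semigroups. Int. Math. Res. Not. (2011). arXiv:0907.2858

\bibitem{CLL} Carlen, E., Lieb, E.H., Loss, M.: An inequality of Hadamard type for permanents. Methods Appl. Anal. \textbf{13}(1) (2006)

\bibitem{CZ} Cohn, H., Zhao, Y.: Energy-minimizing error-correcting codes. IEEE Trans. Inf. Theory \textbf{60}, 7442--7450 (2014)

\bibitem{Ghafari} Ghafari, M., Castro Cabrera, A., Lage-Castellanos, A., Achaz, G., Krug, J., Ferretti, L.: Epistatic strength, modularity, and locus heterogeneity shape the number of local optima in fitness landscapes. arXiv:2605.03046 (2026)

\bibitem{Haldane} Haldane, J.B.S.: A mathematical theory of natural selection. Part VIII. Metastable populations. Proc. Cambridge Philos. Soc. \textbf{27}, 137--142 (1931)

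\bibitem{Hwang} Hwang, S., Schmiegelt, B., Ferretti, L., Krug, J.: Universality classes of interaction structures for NK fitness landscapes. arXiv:1708.06556 (2017)

\bibitem{KP} Kabatyanskii, G.A., Panchenko, V.I.: Unit sphere packings and coverings of the Hamming space. Probl. Inf. Transm. \textbf{24}, 261--272 (1988)

\bibitem{KL} Kauffman, S., Levin, S.: Towards a general theory of adaptive walks on rugged landscapes. J. Theor. Biol. \textbf{128}, 11--45 (1987)

\bibitem{LN} Lidl, R., Niederreiter, H.: Finite Fields, 2nd edn. Cambridge University Press (1997)

\bibitem{MS} MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)

\bibitem{MOA} Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer (2011)

\bibitem{MH} Mladenovi\'c, N., Hansen, P.: Variable neighborhood search. Comput. Oper. Res. \textbf{24}, 1097--1100 (1997)

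\bibitem{RW} Rana, S., Whitley, L.D.: Search, binary representations and counting optima. In: Evolutionary Algorithms, IMA Vol. Math. Appl., vol.~111. Springer (1999)

\bibitem{Semenov} Semenov, A.A.: Merging variables: one technique of search in pseudo-Boolean optimization. In: MOTOR 2019. arXiv:1908.00751 (2019)

\bibitem{Spink} Spink, H.: Local maxima of quadratic Boolean functions. arXiv:1310.1570 (2013)

\end{thebibliography}

\end{document}
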